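\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{Extreme volumes of quasi-copulas via order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62H05; Secondary 60E05, 26B35.}
\keywords{quasi-copula, mass distribution, volume, order statistics, Fr\'echet--Hoeffding bounds}

\begin{document}

\begin{abstract}
Open Problem 5 of the ``Hitchhiker's Guide'' \cite{AMD20} asks how large and how small the volume of a box can be under a $d$-variate quasi-copula. Omladi\v c, Vuk and Zalar \cite{OVZ25} answered it by solving a family of linear programs and applying an extension theorem. In this note we give a short, self-contained proof of their result. One elementary inequality bounds the volume for both signs and in every dimension, and the extremal quasi-copulas are given by explicit formulas in the order statistics of the argument.
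\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skl59}, the dependence among the components of a random vector is encoded by a copula. The class of copulas is not closed under pointwise infima and suprema, but the larger class of quasi-copulas, which goes back to Alsina, Nelsen and Schweizer \cite{ANS93}, is. The price is that the volume a quasi-copula assigns to a box need not be a probability: it can be negative, and it can exceed $1$.

The fifth open problem in the survey of Arias-Garc\'ia, Mesiar and De Baets \cite{AMD20} asks for the extreme values of this volume and for the boxes on which they occur. Nelsen et al.\ \cite{NQRU02} treated dimension two in 2002. De Baets, De Meyer and \'Ubeda-Flores \cite{DDU07} brought in linear programming for dimension three in 2007. Computations of the same kind reached dimension four in the work of \'Ubeda-Flores \cite{UF23}, and dimension $17$ in that of Bel\v sak et al.\ \cite{BOVZ25}. The general answer was found in 2025 by Omladi\v c, Vuk and Zalar \cite{OVZ25}. Their proof, the only one known to us, symmetrizes a linear program, passes to the dual, reduces and solves the dual by a series of perturbation arguments, and returns to the primal by complementary slackness. This produces values at the vertices of a box, which are extended to a quasi-copula by \cite[Theorem 2.1]{BOVZ25}.

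Here we derive the same theorems directly from the definition of a quasi-copula. We keep the opening idea of \cite{OVZ25}, which is to average over permutations of the coordinates and to work with increments. Two observations replace the rest. First, the averaged increments satisfy a three-line estimate that covers both signs and all dimensions. Second, the lower Fr\'echet--Hoeffding bound, applied to any selection of order statistics that includes the minimum, is a quasi-copula, and a suitable selection attains the estimate. Thus no linear program has to be solved, and no duality or extension theorem is used.

The note proceeds as follows. Section \ref{sec:statements} states the results (Theorems \ref{thm:neg} and \ref{thm:pos}). Section \ref{sec:towards} contains the averaging step (Proposition \ref{prop:average}) and the construction (Proposition \ref{prop:construction}). The estimate is proved in Section \ref{sec:basic} (Proposition \ref{prop:bound}), and the theorems follow in Section \ref{sec:final}. Section \ref{sec:small} treats the negative volumes for $d\le 6$, which lie outside Theorem \ref{thm:neg}, and Section \ref{sec:concluding} records some by-products.

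\section{Statements of the main theorems}
\label{sec:statements}

In this section we fix the notation and state \cite[Theorems 1 and 2]{OVZ25}, supplemented by a formula for an extremal quasi-copula.

Let $d\ge2$. A function $Q:[0,1]^d\to[0,1]$ is a \emph{$d$-quasi-copula} if it has the following properties.
\begin{enumerate}
\item \emph{Boundary condition:} $Q(x)=0$ if some coordinate of $x$ is $0$, and $Q(x)=x_i$ if all coordinates other than $x_i$ are $1$.
\item \emph{Increment condition:} raising one coordinate of $x$ by $s\ge0$ changes $Q(x)$ by an amount in $[0,s]$.
\end{enumerate}
The second property says exactly that $Q$ is nondecreasing in each variable and $1$-Lipschitz for the $\ell^1$-norm.

Let $\cB=\prod_{i=1}^d[a_i,b_i]\subseteq[0,1]^d$ be a box, with $a_i<b_i$ for all $i$. The \emph{level} $|v|$ of a vertex $v$ of $\cB$ is the number of indices $i$ with $v_i=b_i$. The \emph{$Q$-volume} of $\cB$ is the sum over all vertices
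\[
V_Q(\cB)=\sum_v(-1)^{d-|v|}Q(v).
\]

Fix a sign $\eps\in\{-1,1\}$. The aim is to maximize $\eps V_Q(\cB)$. Put
\[
\gamma_j:=\eps(-1)^{d-j}\binom{d-1}{j-1},\qquad j=1,\dots,d,
\]
and note that $\gamma_d=\eps$. Let $c_1\le\dots\le c_k$ be the positive terms among $\gamma_1,\dots,\gamma_{d-1}$, listed with multiplicity. Set $c_0:=0$, $w_0:=\eps$ and
\[
w_i:=\frac{\eps+c_k+c_{k-1}+\dots+c_{k-i+1}}{i+1},\qquad i=1,\dots,k.
\]
Let $i_0$ be the least $i\in\{1,\dots,k\}$ with $w_i\ge c_{k-i}$; it exists because $w_k\ge0$. If $k=0$, which happens only for $(d,\eps)=(2,1)$, take $i_0:=0$. Define
\[
J:=\{d\}\cup\{j<d:\gamma_j>c_{k-i_0}\}.
\]

Finally, let $x_{[1]}\ge\dots\ge x_{[d]}$ be the coordinates of $x\in[0,1]^d$ in decreasing order. For a set $I\subseteq\{1,\dots,d\}$ containing $d$, put
\begin{equation}
\label{eq:QI}
Q_I(x):=\max\Big\{0,\;1-\sum_{j\in I}\big(1-x_{[j]}\big)\Big\}.
\end{equation}

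We begin with the negative volumes.

\begin{theorem}
\label{thm:neg}
Let $d\ge7$ and $\eps=-1$.
\begin{enumerate}
\item The minimum of $V_Q(\cB)$ over all $d$-quasi-copulas $Q$ and all boxes $\cB$ is $-w_{i_0}$.
\item It is attained on $\cB=\big[\frac{i_0}{i_0+1},1\big]^d$ by the quasi-copula $Q_J$, whose value at each vertex of level $m$ is $|J\cap\{1,\dots,m\}|/(i_0+1)$.
\end{enumerate}
\end{theorem}

\begin{example}
For $d=7$ and $\eps=-1$ we have $\gamma=(-1,6,-15,20,-15,6,-1)$, so $i_0=1$ and $J=\{4,7\}$. The smallest volume is $-\frac{19}{2}$. It is the volume of $[\frac12,1]^7$ under
\[
Q_J(x)=\max\{0,\ \operatorname{median}(x)+\min(x)-1\}.
\]
\end{example}

For the positive volumes no dimension has to be excluded.

\begin{theorem}
\label{thm:pos}
Let $d\ge2$ and $\eps=1$.
\begin{enumerate}
\item The maximum of $V_Q(\cB)$ over all $d$-quasi-copulas $Q$ and all boxes $\cB$ is $w_{i_0}$.
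\item It is attained on $\cB=\big[\frac{i_0}{i_0+1},1\big]^d$ by the quasi-copula $Q_J$, whose value at each vertex of level $m$ is $|J\cap\{1,\dots,m\}|/(i_0+1)$.
\end{enumerate}
\end{theorem}

\begin{example}
For $d=8$ and $\eps=1$ we have $\gamma=(-1,7,-21,35,-35,21,-7,1)$, so $i_0=2$ and $J=\{4,6,8\}$. The largest volume is $(35+21+1)/3=19$. It is the volume of $[\frac23,1]^8$ under $Q_J(x)=\max\{0,x_{[4]}+x_{[6]}+x_{[8]}-2\}$.
\end{example}

\begin{remark}
The numbers $c_1,\dots,c_k$ are the coefficients $\binom{d-1}{r}$, $1\le r\le d-1$, with $r$ odd if $\eps=-1$ and $r$ even if $\eps=1$. Sorting them gives the lists displayed case by case in \cite{OVZ25}, and our $w_i$ is denoted there by $w_{i,-}$ or $w_{i,+}$. The increments $\delta_j$ prescribed there equal $1/(i_0+1)$ for $j\in J$ and $0$ otherwise. Hence the extreme values, the boxes and the vertex values above are those of \cite{OVZ25}.
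\end{remark}

\section{Towards the proof of Theorems \ref{thm:neg} and \ref{thm:pos}}
\label{sec:towards}

In this section we express the volume through averaged increments, and then compute it for the functions \eqref{eq:QI}.

\subsection{Averaging over levels}
Given a quasi-copula $Q$ and a box $\cB$, let $q_j$ be the mean of $Q$ over the $\binom dj$ vertices of level $j$, and put
\[
\delta_j:=q_j-q_{j-1},\qquad a:=\frac1d\sum_{i=1}^da_i,\qquad b:=\frac1d\sum_{i=1}^db_i.
\]
The following relations appear in \cite[Section 4.2]{OVZ25} as the objective and constraints of a linear program.

\begin{proposition}
\label{prop:average}
We have
\begin{equation}
\label{eq:volume}
\eps V_Q(\cB)=\sum_{j=1}^d\gamma_j\delta_j,
\end{equation}
and
\begin{equation}
\label{eq:constraints}
0\le\delta_j\le b-a\quad(1\le j\le d),\qquad q_{d-1}\le a,\qquad b-q_d\le\frac{d-1}{d}(1-q_d).
\end{equation}
\end{proposition}

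\begin{proof}
With $\gamma_0=\gamma_{d+1}=0$, the coefficient of $q_j$ on the right of \eqref{eq:volume} is $\gamma_j-\gamma_{j+1}$. By Pascal's rule this equals $\eps(-1)^{d-j}\binom dj$, its coefficient on the left.

Walk from $(a_1,\dots,a_d)$ to $(b_1,\dots,b_d)$ by raising the coordinates one at a time, in a uniformly random order. After $j$ steps the position is uniform among the vertices of level $j$. So the $j$th step changes $Q$ by $\delta_j$ on average, while its mean length is $b-a$. The increment condition gives $0\le\delta_j\le b-a$.

At the vertex of level $d-1$ with $i$th coordinate $a_i$, the value of $Q$ is at most $Q(1,\dots,1,a_i,1,\dots,1)=a_i$. Averaging over $i$ gives $q_{d-1}\le a$. Finally, comparing $Q$ at $(b_1,\dots,b_d)$ and at $(1,\dots,1)$ gives $1-q_d\le d(1-b)$, which rearranges to the last inequality.
\end{proof}

\subsection{Quasi-copulas from order statistics}
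Up to normalization, sums of order statistics are special cases of Yager's ordered weighted averages \cite{Yag88}. We need one property of them:
\begin{equation}
\label{eq:partial}
\text{for every }I\subseteq\{1,\dots,d\},\text{ the function }x\mapsto\sum_{j\in I}x_{[j]}\text{ satisfies the increment condition.}
\end{equation}
Indeed, when one coordinate is raised by $s$, no $x_{[j]}$ decreases, and the sum of all of them grows by exactly $s$.

\begin{proposition}
\label{prop:construction}
Let $d\in I\subseteq\{1,\dots,d\}$ and $\cB_I:=[1-1/|I|,1]^d$. Then $Q_I$ is a quasi-copula, its value at each vertex of $\cB_I$ of level $m$ is $|I\cap\{1,\dots,m\}|/|I|$, and
\[
\eps V_{Q_I}(\cB_I)=\frac1{|I|}\sum_{j\in I}\gamma_j.
\]
\end{proposition}

\begin{proof}
The increment condition follows from \eqref{eq:partial}. If a coordinate of $x$ vanishes, then $x_{[d]}=0$, so $Q_I(x)=0$. If all coordinates other than $x_i$ are $1$, then $Q_I(x)=x_{[d]}=x_i$. At a vertex of level $m$, the number $1-x_{[j]}$ is $0$ for $j\le m$ and $1/|I|$ for $j>m$, which gives the stated value. Hence $\delta_j=1/|I|$ for $j\in I$ and $\delta_j=0$ otherwise, and \eqref{eq:volume} gives the volume.
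\end{proof}

\section{Basic inequality}
\label{sec:basic}

The next proposition supplies the sharp bound in every case. For $t\ge0$ put
\[
p(t):=\sum_{j=1}^{d-1}(\gamma_j-t)^+,\qquad\text{where }u^+:=\max\{u,0\}.
\]

\begin{proposition}
\label{prop:bound}
Suppose that $t\ge0$ satisfies
\begin{equation}
\label{eq:hyp}
p(t)\le t-\eps\qquad\text{and}\qquad p(t)\le\frac{d}{d-1}\,t.
\end{equation}
Then $\eps V_Q(\cB)\le t$ for every $d$-quasi-copula $Q$ and every box $\cB$.
\end{proposition}

\begin{proof}
Write $p=p(t)$. Since $0\le\delta_j\le b-a$, we have
\begin{equation}
\label{eq:term}
\gamma_j\delta_j\le t\delta_j+(\gamma_j-t)^+(b-a)\qquad\text{for }j<d,
\end{equation}
while $\gamma_d\delta_d=\eps\delta_d\le(t-p)\delta_d$. Adding these up, we obtain from \eqref{eq:volume}
\begin{align*}
\eps V_Q(\cB)&\le t(q_d-q_0)+p\,(b-a+q_{d-1}-q_d)\\
&\le tq_d+p\,(b-q_d)\\
&\le tq_d+t(1-q_d)=t.
\end{align*}
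The second line uses $q_0\ge0$ and $q_{d-1}\le a$. The third uses the last inequalities of \eqref{eq:constraints} and \eqref{eq:hyp}.
\end{proof}

\begin{remark}
Cutting the coefficients at a threshold, as in \eqref{eq:term}, is the familiar device behind the Neyman--Pearson lemma and the continuous knapsack problem. In the language of linear programming the proof is a weak duality estimate, and for the best $t$ the weights $(\gamma_j-t)^+$ are the optimal dual variables $l_j^\ast$ found in \cite{OVZ25}.
\end{remark}

\section{Final step in the proof of Theorems \ref{thm:neg} and \ref{thm:pos}}
\label{sec:final}

We treat both theorems together. Write $w:=w_{i_0}$, so that $w\ge c_{k-i_0}\ge0$. We first check that
\begin{equation}
\label{eq:balance}
|J|=i_0+1,\qquad \frac1{|J|}\sum_{j\in J}\gamma_j=w,\qquad p(w)=w-\eps.
\end{equation}
For $\eps=1$ and $d=2,3$ this is immediate: $\gamma$ is $(-1,1)$ or $(1,-2,1)$, the set $J$ is $\{2\}$ or $\{1,3\}$, and $w=1$.

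Let $d\ge4$. Then $w_{i_0-1}<c_{k-i_0+1}$. For $i_0\ge2$ this is the minimality of $i_0$, and for $i_0=1$ it holds because $c_k\ge\max\{\gamma_2,\gamma_3\}\ge3$. Therefore
\[
c_{k-i_0}\le w=\frac{i_0w_{i_0-1}+c_{k-i_0+1}}{i_0+1}<c_{k-i_0+1}.
\]
So $J\setminus\{d\}=\{j<d:\gamma_j>w\}$, and the corresponding $\gamma_j$ are the $i_0$ numbers $c_{k-i_0+1},\dots,c_k$. This gives the first two identities in \eqref{eq:balance}. The third follows from $0=\sum_{j\in J}(\gamma_j-w)=p(w)+\eps-w$.

By \eqref{eq:balance} and Proposition \ref{prop:construction}, $Q_J$ is a quasi-copula with the stated vertex values on $\cB_J=\big[\frac{i_0}{i_0+1},1\big]^d$, and $\eps V_{Q_J}(\cB_J)=w$.

To see that $w$ cannot be exceeded, apply Proposition \ref{prop:bound} with $t=w$. The first condition in \eqref{eq:hyp} holds with equality, and the second becomes
\[
w\ge-\eps(d-1).
\]
This is clear for $\eps=1$. For $\eps=-1$ and $d\ge7$, we have $w+1=p(w)\ge\gamma_{d-3}-w$, whence
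\[
2w\ge\binom{d-1}{3}-1\ge\frac{10}{3}(d-1)-1>2(d-1).
\]
Both theorems are proved.\qed

\section{Maximal negative volume in dimensions $d\le6$}
\label{sec:small}

Proposition \ref{prop:bound} also yields the five minima not covered by Theorem \ref{thm:neg}. They were found in \cite{NQRU02,DDU07,UF23,BOVZ25}; see also \cite[Section 8]{OVZ25}. Let $\eps=-1$.

\begin{proposition}
For $2\le d\le6$ the minimum of $V_Q(\cB)$ is $-t$, and it is attained on $[a,b]^d$, where $t$, $a$ and $b$ are as follows.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c|c|c|c}
d&(\gamma_1,\dots,\gamma_{d-1})&t&p(t)&I&a&b\\\hline
2&(1)&1/3&2/3&\{1\}&1/3&2/3\\
3&(-1,2)&4/5&6/5&\{2\}&2/5&4/5\\
4&(1,-3,3)&9/7&12/7&\{3\}&3/7&6/7\\
5&(-1,4,-6,4)&32/13&40/13&\{2,4\}&8/13&12/13\\
6&(1,-5,10,-10,5)&75/16&90/16&\{3,5\}&10/16&15/16
\end{array}
\]
\end{proposition}

\begin{proof}
In each row $p(t)=\frac{d}{d-1}t\le t+1$, so $V_Q(\cB)\ge-t$ by Proposition \ref{prop:bound}. With $h:=b-a$, each row also satisfies $a=|I|h=db-d+1$ and $h\sum_{j\in I}\gamma_j=t$.

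Let $W(x)=(\sum_ix_i-d+1)^+$ and $M(x)=\min_ix_i$ be the Fr\'echet--Hoeffding bounds, and put
\[
F(x):=\sum_{j\in I}(x_{[j]}-a),\qquad Q:=\max\{W,\min\{M,F\}\}.
\]
Maxima and minima preserve the increment condition, so $Q$ satisfies it by \eqref{eq:partial}. The boundary condition follows from $W\le Q\le M$. At a vertex of $[a,b]^d$ of level $m$ we have $F=h|I\cap\{1,\dots,m\}|$, and hence
\[
W=\big(a-(d-m)h\big)^+\le F\le a\le M.
\]
Thus $Q=F$ at the vertices, and \eqref{eq:volume} gives $-V_Q([a,b]^d)=h\sum_{j\in I}\gamma_j=t$.
\end{proof}

\section{Concluding remarks}
\label{sec:concluding}

The proof gives a description of the extreme values that does not mention $i_0$. By Proposition \ref{prop:construction}, in both theorems
\[
w_{i_0}=\max_{d\in I\subseteq\{1,\dots,d\}}\ \frac1{|I|}\sum_{j\in I}\gamma_j.
\]
This determines their growth, which was examined numerically in \cite[Section 3]{OVZ25}. Indeed, it shows that $w_i\le w_{i_0}\le c_k$ for $1\le i\le k$. For fixed $i$ and $d\to\infty$, the numbers $c_{k-i+1},\dots,c_k$ are coefficients $\binom{d-1}{r}$ with $r-d/2$ bounded, so each is asymptotic to $2^d/\sqrt{2\pi d}$ by Stirling's formula. Hence $w_i/c_k\to i/(i+1)$. As $i$ is arbitrary, $w_{i_0}\sim2^d/\sqrt{2\pi d}$ for both signs.

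The equality case of Proposition \ref{prop:bound} shows, moreover, that \emph{every} extremal box is a cube $[a,1]^d$ in Theorem \ref{thm:neg}, and in Theorem \ref{thm:pos} for $d\ge4$. In these cases the second inequality in \eqref{eq:hyp} is strict at $t=w_{i_0}$. So equality forces $q_d=1$, and thus $b_1=\dots=b_d=1$. Choose adjacent indices $j,j'<d$ with $\gamma_j>w_{i_0}$; then $\gamma_{j'}<0$. Equality in \eqref{eq:term} gives $\delta_j=b-a$ and $\delta_{j'}=0$. Hence, on every walk in the proof of Proposition \ref{prop:average}, step $j$ raises $Q$ by its full length and step $j'$ leaves $Q$ unchanged. Exchanging the coordinates raised in these two steps does not alter the total increment over them, so any two sides of the box have the same length.

\begin{thebibliography}{99}

\bibitem{ANS93}
C. Alsina, R.B. Nelsen and B. Schweizer,
On the characterization of a class of binary operations on distribution functions,
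\textit{Statistics and Probability Letters} 17 (1993), 85--89.

\bibitem{AMD20}
J.J. Arias-Garc\'ia, R. Mesiar and B. De Baets,
A hitchhiker's guide to quasi-copulas,
\textit{Fuzzy Sets and Systems} 393 (2020), 1--28.

\bibitem{BOVZ25}
M. Bel\v sak, M. Omladi\v c, M. Vuk and A. Zalar,
Extreme values of the mass distribution associated with $d$-quasi-copulas via linear programming,
\textit{Fuzzy Sets and Systems} 517 (2025); arXiv:2410.19339.

\bibitem{DDU07}
B. De Baets, H. De Meyer and M. \'Ubeda-Flores,
Extremes of the mass distribution associated with a trivariate quasi-copula,
\textit{Comptes Rendus Math\'ematique} 344 (2007), 587--590.

\bibitem{NQRU02}
R.B. Nelsen, J.J. Quesada-Molina, J.A. Rodr\'iguez-Lallena and M. \'Ubeda-Flores,
Some new properties of quasi-copulas,
in \textit{Distributions with Given Marginals and Statistical Modelling}, Kluwer, Dordrecht, 2002, 187--194.

\bibitem{OVZ25}
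M. Omladi\v c, M. Vuk and A. Zalar,
Extreme mass distributions for quasi-copulas,
arXiv:2506.20672 (2025).

\bibitem{Skl59}
A. Sklar,
Fonctions de r\'epartition \`a $n$ dimensions et leurs marges,
\textit{Publ. Inst. Statist. Univ. Paris} 8 (1959), 229--231.

\bibitem{UF23}
M. \'Ubeda-Flores,
Extreme values of the mass distribution associated with a tetravariate quasi-copula,
\textit{Fuzzy Sets and Systems} 473 (2023).

\bibitem{Yag88}
R.R. Yager,
On ordered weighted averaging aggregation operators in multicriteria decisionmaking,
\textit{IEEE Transactions on Systems, Man, and Cybernetics} 18 (1988), 183--190.

\end{thebibliography}

\end{document}
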